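# Sharp conditions on the inertial parameters of proximal gradient methods in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study which inertial parameters $\theta_n\in[0,1]$ make the inertial proximal gradient method converge weakly on every solvable convex problem in a Hilbert space. We treat the version with a constant stepsize at most $1/L$, and Tseng's version with an adaptive stepsize whose parameter satisfies $\delta<1/\sqrt7$. Let $\theta_n^*=(n-1)/(n+2)$ be Nesterov's parameter. We prove that the iterates can be bounded on all problems only if $\theta_2\cdots\theta_n=O(n^{-3})$. When $\theta_n\ge\theta_n^*$, convergence on all problems is equivalent to $\sum(\theta_n-\theta_n^*)<\infty$. Lowering the inertia is no safer: every nonsummable tolerance below $\theta_n^*$ contains a sequence that produces unbounded iterates. Finally, the eventual bound $\theta_n\le1-c/\sqrt n$ alone guarantees convergence if $c>1$, but not if $c<\sqrt{1-\ln2}$. The counterexamples are constructed in $\ell^2$.

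**Keywords:** convex minimization; inertial method; forward-backward method; adaptive stepsize; weak convergence

**Mathematics Subject Classification:** 65K05, 90C25, 47J25

## 1. Introduction

We consider the problem
$$\min_{x\in H}F(x),\qquad F=f+g,\tag{1.1}$$
in a real Hilbert space $H$. The function $f$ is convex with an $L$-Lipschitz gradient, and $g$ is proper, convex and lower semicontinuous. An inertial method takes its forward-backward step from the extrapolated point
$$w_n=x_n+\theta_n(x_n-x_{n-1}).\tag{1.2}$$
Our question is which sequences $\{\theta_n\}$ may be used.

In 2000, Alvarez [1] proved weak convergence of an inertial proximal method with parameters bounded away from $1$. See [12] for the forward-backward case. In 2009, Beck and Teboulle [7], following Nesterov [14], obtained the rate $O(1/n^2)$ for FISTA. Up to a summable difference, its parameters are
$$\theta_n^*=\frac{n-1}{n+2}.\tag{1.3}$$

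In 2015, Chambolle and Dossal [9] proved convergence of the iterates for $\theta_n\approx1-\alpha/n$ with $\alpha>3$. Attouch and Cabot [3] gave sufficient conditions for general sequences. Rates for the objective values when $\alpha<3$ appear in [2, 4].

In 2022, Kesornprom and Cholamjiak [13] combined (1.2) with Tseng's correction [16] and an adaptive stepsize. They proved weak convergence under the condition
$$\sum_{n=1}^\infty\theta_n<\infty.\tag{1.4}$$
Their experiments meet this condition by using the FISTA parameters for 1000 steps and zero afterwards. This raises two questions. How far can a pure size condition such as (1.4) be relaxed? Which modifications of the FISTA parameters are harmless?

In 2025, Jang and Ryu [11] and Boţ, Fadili and Nguyen [8] proved convergence of the iterates in the critical case $\alpha=3$. The convergence need not be strong [17]. Nonconvergent trajectories of the continuous-time model were recently constructed in [18], so we do not claim nonconvergence under a fixed subcritical damping as a new phenomenon.

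We prove a sufficient condition and a necessary condition for convergence on all problems (Theorems 3.1 and 3.2). Neither assumes monotonicity or any asymptotic form of $\{\theta_n\}\subset[0,1]$. For Algorithm 3.1 below, they have the following consequences.

1. Boundedness of the iterates on all problems forces $\theta_2\cdots\theta_n=O(n^{-3})$, the order attained by (1.3).
2. If $\theta_n\ge\theta_n^*$ eventually, then weak convergence, boundedness and the rate $O(1/n^2)$, each required on all problems, are all equivalent to $\sum(\theta_n-\theta_n^*)<\infty$.
3. Given $b_n\ge0$, all sequences with $\theta_n^*-b_n\le\theta_n\le\theta_n^*$ give convergence if and only if $\sum b_n<\infty$. Even omitting the inertial term at very sparse steps can make the iterates unbounded.
4. If $(n+2)(1-\theta_n)$ is eventually monotone, convergence on all problems is equivalent to $\sum(\theta_n-\theta_n^*)_+<\infty$.
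5. The borderline for a nondecreasing upper bound that guarantees convergence by itself has the form $1-c/\sqrt n$. The critical constant lies in $[\sqrt{1-\ln2},1]$.

Thus summability is an exact condition when it is centered at Nesterov's sequence instead of at zero. For Tseng's version, the positive results require $\delta<1/\sqrt7$, whereas [13] allows $\delta<1$. The negative results hold for every $\delta$ and use an infinite-dimensional space.

## 2. Basic definitions and lemmas

We write $a_+=\max\{a,0\}$. Empty products equal $1$.

**Lemma 2.1.** [7, Lemma 2.3] *If $0<\lambda\le1/L$ and $y=\operatorname{prox}_{\lambda g}(w-\lambda\nabla f(w))$, then*
$$\lambda(F(y)-F(z))\le\tfrac12\|w-z\|^2-\tfrac12\|y-z\|^2\qquad(z\in H).$$

**Lemma 2.2.** *Let $a_n,b_n,\varepsilon_n\ge0$ satisfy $a_n+b_n\le(1+\varepsilon_n)a_{n-1}$ and $\sum\varepsilon_n<\infty$. Then $\{a_n\}$ is bounded and $\sum b_n<\infty$.*

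*Proof.* Divide by $\prod_{j\le n}(1+\varepsilon_j)$ and sum. □

Fix $\{\theta_n\}\subset[0,1]$. As in [3], put
$$P(i,n)=\theta_{i+1}\cdots\theta_n,\qquad \tau_i=\sum_{n\ge i}P(i,n)\in[1,\infty].$$
Consider a particle that starts at rest and receives a unit push at steps $1,\dots,m$. Its velocity and position are
$$u_m(0)=0,\qquad u_m(n)=\theta_nu_m(n-1)+\mathbf 1_{\{n\le m\}},\qquad X_m(n)=\sum_{l=1}^nu_m(l).$$
Set
$$V_n=u_n(n),\qquad A_n=X_n(n),\qquad S_n=\lim_{N\to\infty}X_n(N).$$
For $n\le m$ we have $u_m(n)=V_n$ and $X_m(n)=A_n$. Also $1\le V_n\le n$ and $n\le A_n\le n^2$. When all $S_n$ are finite, the definitions give
$$S_n=\sum_{i=1}^n\tau_i,\qquad \tau_{n-1}=1+\theta_n\tau_n,\qquad S_n-A_n=(\tau_n-1)V_n.\tag{2.1}$$
Since $\theta_lV_{l-1}=V_l-1$, we have for $m\le n$
$$q(m,n):=\prod_{l=m+1}^n\Big(1-\frac1{V_l}\Big)=\frac{P(m,n)V_m}{V_n}.\tag{2.2}$$

**Definition 2.1.** The *overshoot ratio* is $\rho_n=(S_n-A_n)/A_n$. It compares the distance covered after the pushes stop with the distance covered while they last. The *overshoot series* is
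$$\mathcal O(\theta)=\sum_{j=0}^\infty\mu_j,\qquad \mu_j=\max\{(\ln\rho_n)_+:\ 2^j\le S_n<2^{j+1}\}.$$
An empty maximum is $0$. If some $S_n$ is infinite, we set $\mathcal O(\theta)=\infty$.

In particular, $\limsup\rho_n>1$ implies $\mathcal O(\theta)=\infty$.

**Lemma 2.3.** *Let $m<m'\le N$, and write $Y_m(n)=X_m(N)-X_m(n)$. Then:*

(i) *$X_m(n)/X_{m'}(n)$ is nonincreasing in $n\ge1$;*

(ii) *$Y_m(n)Y_{m'}(l)\le Y_m(l)Y_{m'}(n)$ for $l\le n\le N$;*

(iii) *$Y_m(n)=q(m,m')Y_{m'}(n)$ for $m'\le n\le N$.*

*Proof.* By (2.2), $u_m(j)=q(m,\min\{j,m'\})u_{m'}(j)$, where the coefficient is $1$ for $j\le m$. This proves (iii). The coefficient is nonincreasing in $j$, so
$$u_m(j)u_{m'}(i)\le u_m(i)u_{m'}(j)\qquad(i<j).$$
Summing over $i\le n$ with $j=n+1$ gives (i). Summing over $l<i\le n<j\le N$ gives (ii). □

## 3. Main results

A *problem* means an instance of (1.1), in any real Hilbert space, with the following properties.

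(A1) The set $\Omega=\operatorname{argmin}F$ is nonempty. We write $F^*=\min F$.

(A2) The function $g$ is proper, convex and lower semicontinuous.

(A3) The function $f:H\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz.

**Algorithm 3.1.** Choose $x_0=x_1\in H$ and $\{\theta_n\}\subset[0,1]$. For $n\ge1$:

**Step 1.** Set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Set $y_n=\operatorname{prox}_{\lambda_ng}(w_n-\lambda_n\nabla f(w_n))$.

**Step 3.** Use one of the following rules throughout.

- *Forward-backward version.* Take $\lambda_n\equiv\lambda\in(0,1/L]$ and $x_{n+1}=y_n$.
- *Adaptive Tseng version* [13]. With $\lambda_1>0$ and $0<\delta<1/\sqrt7$, take
$$x_{n+1}=y_n-\lambda_n(\nabla f(y_n)-\nabla f(w_n)),\qquad \lambda_{n+1}=\min\Big\{\lambda_n,\frac{\delta\|w_n-y_n\|}{\|\nabla f(w_n)-\nabla f(y_n)\|}\Big\}.$$
If the denominator vanishes, take $\lambda_{n+1}=\lambda_n$.

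When $f=0$, both versions reduce to $x_{n+1}=\operatorname{prox}_{\lambda_1g}(w_n)$.

**Definition 3.1.** The sequence $\{\theta_n\}$ is *admissible* if, in both versions, $\{x_n\}$ converges weakly to a point of $\Omega$ for every problem and every initialization. It is *unstable* if there are a problem on $\ell^2$ with $f=0$ and a starting point for which
$$\sup_n\|x_n\|=\infty\qquad\text{and}\qquad\sup_n n^2(F(y_n)-F^*)=\infty.$$

**Remark 3.1.** Rescaling $g$ shows that instability does not depend on $\lambda_1$. A proximal step is also a gradient step on the Moreau envelope. Hence an unstable sequence gives unbounded iterates for the inertial gradient method, with stepsize $1/L$, on a smooth convex function that has a minimizer.

### 3.1. A sufficient condition

Put
$$e_n=x_{n+1}-y_n,\qquad K_n=\tfrac12\|x_{n+1}-x_n\|^2,\qquad \Phi_n=\lambda_n(F(y_n)-F^*)+\|e_n\|^2.$$

**Lemma 3.1.** *In both versions, $\inf\lambda_n>0$. For all large $n$ and all $x^*\in\Omega$,*
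$$\Phi_n+K_n\le\Phi_{n-1}+\theta_n^2K_{n-1},\tag{3.1}$$
$$D_n(x^*):=\tfrac12\|w_n-x^*\|^2-\tfrac12\|x_{n+1}-x^*\|^2-\Phi_n\ge0.\tag{3.2}$$

*Proof.* For the forward-backward version, apply Lemma 2.1 with $z=x_n$ and with $z=x^*$.

We treat Tseng's step as an inexact proximal step, as in [15]. Let $d_n=w_n-y_n$. Then
$$v_n:=w_n-x_{n+1}=d_n-e_n\in\lambda_n\partial F(y_n),$$
and $\langle d_n,e_n\rangle\ge0$ by monotonicity of $\nabla f$. The stepsizes are nonincreasing and at least $\min\{\lambda_1,\delta/L\}$, so $\lambda_n/\lambda_{n+1}\to1$. Since $\|e_n\|\le\delta(\lambda_n/\lambda_{n+1})\|d_n\|$, we have $7\|e_n\|^2\le\|d_n\|^2$ for large $n$. Therefore
$$\tfrac12\|w_n-x^*\|^2-\tfrac12\|x_{n+1}-x^*\|^2=\langle v_n,y_n-x^*\rangle+\tfrac12\|d_n\|^2-\tfrac12\|e_n\|^2\ge\Phi_n,$$
which is (3.2). Next,
$$\begin{aligned}
\lambda_n(F(y_n)-F(y_{n-1}))&\le\langle v_n,x_{n+1}-x_n-e_n+e_{n-1}\rangle\\
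&=\theta_n^2K_{n-1}-K_n-\tfrac12\|v_n\|^2-\langle v_n,e_n\rangle+\langle v_n,e_{n-1}\rangle\\
&\le\theta_n^2K_{n-1}-K_n+\|e_{n-1}\|^2-\big(\tfrac14\|v_n\|^2+\langle v_n,e_n\rangle\big).
\end{aligned}$$
The last bracket equals $\frac14\|d_n\|^2+\frac12\langle d_n,e_n\rangle-\frac34\|e_n\|^2$, which is at least $\|e_n\|^2$. Together with $\lambda_n\le\lambda_{n-1}$, this proves (3.1). □

**Theorem 3.1.** *Suppose there are numbers $t_n\ge1$, an unbounded sequence $U_n\ge t_n^2$, and a summable sequence $\varepsilon_n\ge0$ such that, for all large $n$,*
$$\begin{gathered}
\theta_nt_n=t_{n-1}-1,\qquad U_n-t_n\le(1+\varepsilon_n)U_{n-1},\\
\theta_n^2(U_n-t_n^2)\le(1+\varepsilon_n)(U_{n-1}-t_{n-1}^2).
\end{gathered}\tag{3.3}$$
*Then $\{\theta_n\}$ is admissible, and $F(y_n)-F^*=O(1/U_n)$.*

The choice $U_n=t_n^2$, $\varepsilon_n=0$ gives Nesterov's condition. The reserve $U_n-t_n^2$ permits irregular parameters. The last step of the proof uses the idea of [8, 11] of comparing two minimizers.

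*Proof.* Fix $x^*\in\Omega$. Put
$$h_n=\tfrac12\|x_n-x^*\|^2,\qquad z_n=x_n+t_n(x_{n+1}-x_n),\qquad Z_n=h_n+t_n(h_{n+1}-h_n).$$
Expanding squares gives
$$\tfrac12\|z_n-x^*\|^2=Z_n+(t_n^2-t_n)K_n,$$
$$\tfrac12\|w_n-x^*\|^2=h_n+\theta_n(h_n-h_{n-1})+(\theta_n+\theta_n^2)K_{n-1}.$$
By the definition of $D_n$ and the relation $\theta_nt_n=t_{n-1}-1$,
$$Z_n+t_n\Phi_n+t_nD_n(x^*)=Z_{n-1}+t_n(\theta_n+\theta_n^2)K_{n-1}.\tag{3.4}$$
Define
$$\mathcal E_n=\tfrac12\|z_n-x^*\|^2+(U_n-t_n^2)K_n+U_n\Phi_n=Z_n+t_n\Phi_n+(U_n-t_n)(K_n+\Phi_n).$$
From (3.1), (3.4) and (3.3), we obtain
$$\begin{aligned}
\mathcal E_n+t_nD_n(x^*)&\le Z_{n-1}+(\theta_nt_n+\theta_n^2U_n)K_{n-1}+(U_n-t_n)\Phi_{n-1}\\
&=\tfrac12\|z_{n-1}-x^*\|^2+\theta_n^2(U_n-t_n^2)K_{n-1}+(U_n-t_n)\Phi_{n-1}\\
&\le(1+\varepsilon_n)\mathcal E_{n-1}.
\end{aligned}$$
By Lemma 2.2, $\{\mathcal E_n\}$ is bounded and $\sum t_nD_n(x^*)<\infty$.

Thus $\{z_n\}$ is bounded. So is $\{x_n\}$, because $x_{n+1}$ is a convex combination of $x_n$ and $z_n$. It follows that $t_n^2K_n=\frac12\|z_n-x_n\|^2$ is bounded, and hence so is $U_n(K_n+\Phi_n)$. This gives the rate.

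By (3.1), $K_n+\Phi_n$ is eventually nonincreasing. Since $\{U_n\}$ is unbounded, $K_n+\Phi_n\to0$. Hence $F(y_n)\to F^*$ and $x_{n+1}-y_n\to0$. By weak lower semicontinuity, every weak cluster point of $\{x_n\}$ lies in $\Omega$.

Let $a,b$ be two such points, and put $\Delta_n=\langle x_{n+1}-x_n,a-b\rangle$. Then $\Delta_n=\theta_n\Delta_{n-1}+D_n(a)-D_n(b)$, so
$$t_n|\Delta_n|\le(t_{n-1}-1)|\Delta_{n-1}|+t_n(D_n(a)+D_n(b)).$$
Summing gives $\sum|\Delta_n|<\infty$. Therefore $\langle x_n,a-b\rangle$ converges. Its limit equals both $\langle a,a-b\rangle$ and $\langle b,a-b\rangle$, so $a=b$. □

### 3.2. A necessary condition

On the function $x_+$, inertia can carry an iterate across the kink and multiply its distance from the origin by $\rho_n$. The next lemma chains such crossings in orthogonal directions. Motion through successive coordinates goes back to Baillon [5] and Hundal [10]. Here the stages overlap in time, and we compute their interaction exactly.

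**Lemma 3.2.** *Let $1\le n_1<\dots<n_m\le N$. For $1\le k\le m$ put $s_k(n)=X_{n_k}(n)/X_{n_k}(N)$, and put $s_0\equiv1$, $s_{m+1}\equiv0$. Define $r_1=1$ and*
$$r_{k+1}^2=r_k^2\,\frac{s_{k-1}(n_k)-s_k(n_k)}{s_k(n_k)-s_{k+1}(n_k)}\qquad(1\le k\le m).\tag{3.5}$$
*Choose orthogonal vectors $p_1,\dots,p_{m+1}\in\mathbb R^{m+1}$ with $\|p_k\|^2=r_k^2$, and let*
$$a_k=\frac{p_k-p_{k+1}}{X_{n_k}(N)},\qquad G(x)=\sum_{k=1}^m\langle a_k,x\rangle_+.$$
*Then the iteration $x_{n+1}=\operatorname{prox}_G(w_n)$ with $x_0=x_1=p_1$ satisfies*
$$x_{n+1}=\sum_{k=1}^{m+1}\big(s_{k-1}(n)-s_k(n)\big)p_k\qquad(1\le n\le N).\tag{3.6}$$
*In particular, $x_{N+1}=p_{m+1}$. With $\beta_k=X_{n_{k-1}}(N)/X_{n_k}(N)$, we have*
$$r_{m+1}^2=\prod_{k=1}^m\frac{X_{n_k}(N)-A_{n_k}}{A_{n_k}}\ \prod_{k=2}^m\frac{1-q(n_{k-1},n_k)/\beta_k}{1-\beta_k}.\tag{3.7}$$

*Proof.* Put $\beta_{m+1}=0$ and $\bar s_k=1-s_k$. The denominator in (3.5) is $s_k(n_k)(1-\beta_{k+1})>0$. The numerator is nonnegative by Lemma 2.3(i). It equals $\bar s_1(n_1)$ for $k=1$. For $k\ge2$, Lemma 2.3(iii) shows that it equals
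$$\bar s_k(n_k)\big(1-q(n_{k-1},n_k)/\beta_k\big).$$
This proves (3.7).

Let $\xi(n)=p_1-\sum_kX_{n_k}(n)a_k$, which is the right side of (3.6). Set
$$\varphi_k(n)=\langle p_k-p_{k+1},\xi(n)\rangle=r_k^2\big(s_{k-1}(n)-s_k(n)\big)-r_{k+1}^2\big(s_k(n)-s_{k+1}(n)\big).$$
By (3.5), $\varphi_k(n_k)=0$. We determine the sign of $\varphi_k$ on each side of $n_k$.

Let $n\le n_k$ and $\omega=A_n/A_{n_k}$. By the definitions and Lemma 2.3(i),
$$s_k(n)=\omega s_k(n_k),\qquad s_{k+1}(n)=\omega s_{k+1}(n_k),\qquad s_{k-1}(n)\ge\omega s_{k-1}(n_k).$$
Hence $\varphi_k(n)\ge\omega\varphi_k(n_k)=0$.

Let $n_k\le n\le N$ and $\omega=Y_{n_k}(n)/Y_{n_k}(n_k)$, with $\omega=0$ if the denominator vanishes. By Lemma 2.3(ii) and (iii),
$$\bar s_k(n)=\omega\bar s_k(n_k),\qquad \bar s_{k-1}(n)=\omega\bar s_{k-1}(n_k),\qquad \bar s_{k+1}(n)\ge\omega\bar s_{k+1}(n_k).$$
Hence $\varphi_k(n)\le\omega\varphi_k(n_k)=0$. In both cases $0\le\omega\le1$, so the relations involving $s_0$ or $s_{m+1}$ hold trivially.

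These signs show that $\sum_{k:\,n_k\ge n}a_k\in\partial G(\xi(n))$. With $\xi(-1)=\xi(0)=p_1$, the recursion for $u_m$ gives
$$\xi(n-1)+\theta_n\big(\xi(n-1)-\xi(n-2)\big)-\xi(n)=\sum_{k:\,n_k\ge n}a_k.$$
This is the optimality condition of the proximal step, so (3.6) follows by induction. □

**Lemma 3.3.** *If $\{\theta_n\}$ is not unstable, then all $S_n$ are finite. Moreover, there is $C_0\ge1$ such that, for every $m$ and all $n_1<\dots<n_m$,*
$$\prod_{k=1}^m\rho_{n_k}\ \prod_{k=2}^m\frac{1-q(n_{k-1},n_k)S_{n_k}/S_{n_{k-1}}}{1-S_{n_{k-1}}/S_{n_k}}\le C_0.\tag{3.8}$$

*Proof.* Consider all pairs $(G,x_1)$, where $\|x_1\|=1$ and $G$ is a finite, nonnegative, positively homogeneous convex function on a Euclidean space. For the iteration $x_{n+1}=\operatorname{prox}_G(w_n)$, let $C'$ and $C''$ be the suprema of $\|x_n\|^2$ and $n^2G(x_{n+1})$ over all pairs and all $n$.

Suppose that both are infinite. Choose a sequence of pairs such that, for the $j$th pair, the first quantity exceeds $8^j$ when $j$ is odd and the second does when $j$ is even. Multiply the $j$th function and its starting point by $2^{-j}$. This multiplies both quantities by $4^{-j}$.

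The separable sum of these functions, on the Hilbert direct sum of their spaces, is proper, convex and lower semicontinuous. It is minimized at $0$, and its proximal operator acts blockwise. Thus $\{\theta_n\}$ is unstable, a contradiction. Hence $C'<\infty$ or $C''<\infty$.

We claim that $\limsup_{N\to\infty}r_{m+1}^2\le C_0$ in Lemma 3.2, with $C_0$ independent of $m$ and the $n_k$. If $C'<\infty$, this follows from $x_{N+1}=p_{m+1}$.

Suppose that $C''<\infty$. For $G(x)=x_+/(2A_n)$ and $x_1=1$, we have $x_{n+1}=1/2$. Therefore $n^2/(4A_n)\le C''$, and so $A_n\ge an^2$ for some $a\in(0,1]$.

Apply Lemma 3.2 with the additional index $n_{m+1}=N$, and denote the new radii by $\tilde r_k$. By (3.5), $\tilde r_{m+1}^2\ge r_{m+1}^2$ and $\tilde r_{m+2}=0$. The last term of the new function $G$ therefore gives
$$G(x_{n+1})\ge\frac{\tilde r_{m+1}^2}{A_N}\Big(s_m(n)-\frac{A_n}{A_N}\Big).$$
Since $\theta_l\le1$, the function $s_m$ is concave on $[n_m,N]$. Hence $s_m(n)\ge(n-n_m)/N$ there. For $n=\lfloor aN/2\rfloor$ we have $A_n/A_N\le a/4$, and we obtain
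$$C''\ge\big(a^3/16-o(1)\big)r_{m+1}^2\qquad(N\to\infty).$$
This proves the claim.

The case $m=1$ of (3.7) now shows that $S_n<\infty$. Letting $N\to\infty$ in (3.7) gives (3.8). □

**Theorem 3.2.** *Let $\{\theta_n\}\subset[0,1]$ be any sequence that is not unstable. Then $\mathcal O(\theta)<\infty$, and for each fixed $m\ge1$,*
$$\theta_{m+1}\theta_{m+2}\cdots\theta_n=O(n^{-3}).\tag{3.9}$$

*Proof.* By (3.8), $\rho_n\le C_0$. Thus $S_n\le C_1A_n$, where $C_1=1+C_0$.

**Step 1. A bound for $\tau_n$.** Since $V_{l-1}\ge V_l-1$ and $V_n\le n$, we have $A_n\ge V_n^2/2$. For $j=\lceil\sqrt{A_n}\rceil$, it follows that
$$A_{n+j}\le A_n+j(V_n+j)\le4j^2.$$
By (2.1), $\tau_{n+i}\ge\tau_n-i$. Hence $j(\tau_n-j)\le S_{n+j}\le4C_1j^2$, which gives
$$\tau_n\le C_2\sqrt{S_n}\tag{3.10}$$
for a constant $C_2$.

Put $\zeta_l=\tau_l/S_{l-1}$ for $l\ge2$. Since $S_l\to\infty$, (3.10) gives $S_{l-1}/S_l\to1$ and
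$$\zeta_l^2=O\big((S_l-S_{l-1})S_l^{-3/2}\big).$$
Comparison with $\int_1^\infty s^{-3/2}ds$ shows that $B:=\sum\zeta_l^2<\infty$.

**Step 2. The interaction factors in (3.8).** Put
$$\eta_l=(\ln\rho_l)_+,\qquad \ell_l=\ln(S_l/S_{l-1})=\ln(1+\zeta_l).$$
By (2.1), $\tau_lV_l=S_{l-1}-A_{l-1}+\tau_l$. With $\kappa=\rho_{l-1}/(1+\rho_{l-1})$, this gives
$$1-\frac1{V_l}=\frac{\kappa}{\kappa+\zeta_l}\le\frac1{1+(1+e^{-\eta_{l-1}})\zeta_l}\le\exp\big(\zeta_l^2-(1+e^{-\eta_{l-1}})\ell_l\big).$$
The last inequality uses $(1+\zeta)^p\le1+p\zeta+\zeta^2\le(1+p\zeta)e^{\zeta^2}$ for $1\le p\le2$.

For $m<n$, write $\beta=S_m/S_n$ and
$$\sigma=\exp\sum_{l=m+1}^n\big(\zeta_l^2-e^{-\eta_{l-1}}\ell_l\big),\qquad E(m,n)=\sum_{l=m+1}^n\big(\zeta_l^2+\eta_{l-1}\ell_l\big).$$
Since $1/C_0\le e^{-\eta_l}\le1$ and $1-e^{-\eta_l}\le\eta_l$, we have
$$q(m,n)\le\beta\sigma,\qquad \beta\le\sigma\le\beta e^{E(m,n)},\qquad \sigma\le e^B\beta^{1/C_0}.\tag{3.11}$$
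Let $M$ be an integer so large that $\epsilon_M:=e^B2^{-M/C_0}\le1/2$. If $\beta\le2^{-M}$, then
$$\ln\frac{1-q(m,n)/\beta}{1-\beta}\ge-\frac{\sigma-\beta}{1-\sigma}\ge-2\sigma\ln\frac\sigma\beta\ge-2\epsilon_ME(m,n).\tag{3.12}$$

**Step 3. Convergence of the overshoot series.** Let $I_j=\{n:2^j\le S_n<2^{j+1}\}$. Then
$$\sum_{l-1\in I_j}\ell_l\le C_3:=\ln2+\sup_l\ell_l<\infty.$$
Enlarge $M$ so that $2\epsilon_MC_3\le1/(2M+2)$.

Fix $J$ with $\Sigma_J:=\sum_{j\le J}\mu_j>0$. Some residue class modulo $M+1$ carries at least $\Sigma_J/(M+1)$ of this sum. For each $j\le J$ in that class with $\mu_j>0$, choose an index in $I_j$ at which $\eta_n=\mu_j$.

The chosen indices $n_1<\dots<n_m$ satisfy $S_{n_{k-1}}/S_{n_k}\le2^{-M}$. Taking logarithms in (3.8) and using (3.12), we get
$$\ln C_0\ge\frac{\Sigma_J}{M+1}-2\epsilon_M(B+C_3\Sigma_J)\ge\frac{\Sigma_J}{2M+2}-B.$$
Hence $\mathcal O(\theta)<\infty$.

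**Step 4. Proof of (3.9).** Now $E(m,n)\le B+C_3\mathcal O(\theta)$. For fixed $m$, (2.2) and (3.11) therefore give $P(m,n)=O(V_n/S_n^2)$. We may assume that $P(m,n)>0$ for all $n$, since otherwise (3.9) is trivial.

Put $T_n=\sum_{l\ge n}P(m,l)=\tau_nP(m,n)$. We have $\tau_nV_n=S_n-A_n+V_n\le S_n$. Together with (3.10), this gives
$$T_n=O(1/S_n)=O(\tau_n^{-2}).$$
Thus $T_n-T_{n+1}=T_n/\tau_n\ge cT_n^{3/2}$ for some $c>0$. By convexity of $s\mapsto s^{-1/2}$,
$$T_{n+1}^{-1/2}-T_n^{-1/2}\ge c/2,$$
so $T_n=O(n^{-2})$. Finally, $P(m,\cdot)$ is nonincreasing and $nP(m,2n)\le T_n$. This proves (3.9). □

## 4. Applications to the choice of inertial parameters

Stars denote quantities associated with (1.3). Direct summation gives
$$\begin{gathered}
P^*(j,l)=\frac{j(j+1)(j+2)}{l(l+1)(l+2)},\qquad \tau_n^*=\frac{n+2}2,\qquad V_n^*=\frac{n+3}4,\\
A_n^*=\frac{n(n+7)}8,\qquad S_n^*=\frac{n(n+5)}4.
\end{gathered}\tag{4.1}$$

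### 4.1. Parameters subject only to an upper bound

**Theorem 4.1.**

(i) *If $c>1$ and $\theta_n\le1-c/\sqrt n$ for all large $n$, then $\{\theta_n\}$ is admissible and $F(y_n)-F^*=O(1/n)$.*

(ii) *If $\{\gamma_n\}\subset[0,1]$ is nonincreasing and $\liminf n\gamma_n^2<1-\ln2$, then some sequence with $0\le\theta_n\le1-\gamma_n$ is unstable.*

*Proof.* (i) For large $n$ we have $1+\theta_n\sqrt n\le\sqrt{n-1}$. Iterating this inequality gives $\tau_n\le\sqrt n$.

Take $t_n=\tau_n$, $U_n=n$ and $\varepsilon_n=0$ in Theorem 3.1. The first inequality in (3.3) holds because $\tau_n\ge1$. The second is equivalent to $2\tau_{n-1}\le(1-\theta_n^2)n$. It holds for large $n$, since $(1-\theta_n^2)n\ge2c\sqrt n-c^2$.

(ii) Choose $c>0$ with $c^2<1-\ln2$, and integers $m_k\ge2$, such that $m_{k+1}\ge m_k^3$ and
$$\gamma_{m_k}\le\epsilon_k:=c/\sqrt{m_k}.$$
Put $\theta_n=1-\epsilon_k$ for $m_k<n\le2m_k$, and $\theta_n=0$ elsewhere. Then $\theta_n\le1-\gamma_n$ and $A_{m_k}=(1+o(1))m_k$. Moreover,
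$$V_{m_k+j}=\frac{1-(1-\epsilon_k)^{j+1}}{\epsilon_k}\qquad(0\le j\le m_k).$$
Along $n=m_k+\lfloor(\ln2)/\epsilon_k\rfloor$, we obtain
$$\epsilon_kV_n\to\tfrac12,\qquad \epsilon_k(\tau_n-1)\to1,\qquad \epsilon_k^2A_n\to c^2+\ln2-\tfrac12.$$
By (2.1), $\rho_n\to(2c^2+2\ln2-1)^{-1}>1$ along these indices. Theorem 3.2 gives instability. □

Part (i) also covers parameters chosen during the computation, because it restricts only the sequence that is actually used.

### 4.2. Parameters above Nesterov's sequence

Suppose that $\{\tau_n\}$ is finite and unbounded, and that
$$\sum_n\frac{(\tau_n-\tau_{n-1}-\frac12)_+}{\tau_{n-1}}<\infty.\tag{4.2}$$
Since $\tau_n^2-\tau_n\le(\tau_n-\frac12)^2$, Theorem 3.1 then applies with $t_n=\tau_n$ and $U_n=\tau_n^2$.

To check (4.2), put $\alpha_n=(n+2)(1-\theta_n)$ and $\psi_n=\tau_n/(n+2)$. By (2.1),
$$(n+1)(\psi_n-\psi_{n-1})=(\alpha_n-1)\psi_n-1,\qquad \tau_n-\tau_{n-1}=\alpha_n\psi_n-1.\tag{4.3}$$

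**Lemma 4.1.** *If $\sum|\theta_n-\theta_n^*|<\infty$, then $\{\theta_n\}$ is admissible and $F(y_n)-F^*=O(1/n^2)$.*

For the forward-backward version, this lemma is close to Salzo's results on inexact FISTA, discussed in [6].

*Proof.* Let $b_n=\theta_n-\theta_n^*$. For large $n$, we have $\frac12\le P(n,l)/P^*(n,l)\le2$ for all $l\ge n$. Hence $\frac14\le\psi_n\le1$.

Put $\chi_n=|\psi_n-\frac12|$. Since $\alpha_n=3-(n+2)b_n$, the first identity in (4.3) gives
$$\chi_{n-1}\le\Big(1-\frac2{n+1}\Big)\chi_n+2|b_n|.$$
As $\{\chi_n\}$ is bounded, summation yields $\sum\chi_n/n<\infty$. The second identity gives
$$|\tau_n-\tau_{n-1}-\tfrac12|\le3\chi_n+(n+2)|b_n|.$$
Thus (4.2) holds, and $\tau_n^2\ge n^2/16$ for large $n$. □

**Theorem 4.2.** *Suppose that $\theta_n\ge\theta_n^*$ for all large $n$. The following are equivalent.*

(i) *$\sum(\theta_n-\theta_n^*)<\infty$.*

(ii) *The sequence $\{\theta_n\}$ is admissible.*

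(iii) *The iterates are bounded for every problem and initialization.*

(iv) *$F(y_n)-F^*=O(1/n^2)$ for every problem and initialization.*

*Proof.* By Lemma 4.1, (i) implies the other statements. Each of (ii)–(iv) excludes instability. Then (3.9) and (4.1) show that $\prod_{j=m+1}^n(\theta_j/\theta_j^*)$ is bounded in $n$. For large $m$ all its factors are at least $1$, so (i) follows. □

For example, the iterates can be unbounded when eventually $\theta_n=1-3/n+1/(n\ln n)$. They always converge weakly when eventually $\theta_n=1-3/n+1/(n\ln^2n)$.

**Corollary 4.1.** *If $(n+2)(1-\theta_n)$ is eventually monotone, then $\{\theta_n\}$ is admissible if and only if $\sum(\theta_n-\theta_n^*)_+<\infty$.*

*Proof.* If $\alpha_n\le3$ eventually, use Theorem 4.2. Otherwise $\alpha_n>3$ eventually, so $\psi_n\le\frac12$, and we must prove admissibility. We compare with the sequence obtained by freezing $\alpha_j=\alpha_n$ for $j\ge n$. For that sequence, $\tau_n=(n+2)/(\alpha_n-1)$.

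If $\{\alpha_n\}$ is nonincreasing, the comparison gives $\psi_n\ge1/(\alpha_n-1)$. By (4.3), $\{\psi_n\}$ is nondecreasing, so $\tau_n\to\infty$. The terms of (4.2) are at most $(\psi_n-\psi_{n-1})/\psi_{n-1}$, and these are summable.

If $\{\alpha_n\}$ is nondecreasing, then $\psi_n\le1/(\alpha_n-1)$, and so $\tau_n-\tau_{n-1}\le\frac12$. This suffices if $\{\tau_n\}$ is unbounded. If it is bounded, then $\limsup\theta_n<1$, because $1-\theta_j\le2(1-\theta_n)$ for $n/2\le j\le n$ and large $n$. Theorem 4.1(i) then applies. □

### 4.3. Parameters below Nesterov's sequence

**Lemma 4.2.** *Let $\theta_j=\theta_j^*-c_j$ with $0\le c_j\le\theta_j^*$. If $c_j=0$ for $n/2<j\le n$, then*
$$S_n-2A_n\ge\frac14\sum_{2\le j\le n/2}jc_jV_{j-1}-Cn^4\sum_{j>n}\frac{c_j}{j^2}-\frac n2,$$
*where $C$ is an absolute constant.*

*Proof.* The recursion for $u_n$ gives
$$u_n(l)=\sum_{j\le l}P^*(j,l)\big(\mathbf 1_{\{j\le n\}}-c_ju_n(j-1)\big).$$
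Sum this over all $l$, and also over $l\le n$. Using (4.1), we obtain
$$S_n-2A_n=-\frac n2+\sum_jc_ju_n(j-1)\Big(2\sum_{l=j}^nP^*(j,l)-\tau_j^*\Big).$$
For $j\le n/2$, the bracket equals
$$\tau_j^*\Big(1-\frac{2j(j+1)}{(n+1)(n+2)}\Big)\ge\frac j4.$$
For $j>n$, it equals $-\tau_j^*$, and $u_n(j-1)\tau_j^*\le V_n^*P^*(n,j-1)\tau_j^*\le Cn^4/j^2$. □

**Theorem 4.3.** *Let $b_n\ge0$. If $\sum b_n<\infty$, every sequence in $[0,1]$ with $|\theta_n-\theta_n^*|\le b_n$ is admissible. If $\sum b_n=\infty$, some sequence in $[0,1]$ with $\theta_n^*-b_n\le\theta_n\le\theta_n^*$ is unstable.*

*Proof.* The first statement is Lemma 4.1. For the second, put
$$B_i=\{2^i,\dots,2^{i+1}-1\},\qquad \nu_i=\min\Big\{\tfrac14,\sum_{j\in B_i}b_j\Big\}\qquad(i\ge2).$$
Then $\sum\nu_i=\infty$. Let $M\ge3$ be an integer, to be fixed below. Choose a residue class $\mathcal I$ modulo $M$ with $\sum_{i\in\mathcal I}\nu_i=\infty$.

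Choose $0\le c_j\le b_j$, supported on the blocks $B_i$ with $i\in\mathcal I$, with sum $\nu_i$ on each such block. Put $\theta_j=\theta_j^*-c_j$. This is nonnegative because $\theta_j^*\ge\frac12$ for $j\ge4$.

Let $i\in\mathcal I$, $j\in B_i$ and $j/2\le l<j$. Then
$$P(l,j-1)\ge(1-2\nu_i)P^*(l,j-1)\ge\tfrac1{16}.$$
Summing over $l$ gives $V_{j-1}\ge j/64$. At $n_i=2^{i+2}$, Lemma 4.2 therefore yields
$$\frac{S_{n_i}-2A_{n_i}}{n_i^2}\ge2^{-12}\nu_i-16C\sum_{k\in\mathcal I,\ k>i}4^{i-k}\nu_k-\frac1{2n_i}.$$
Sum over $i\in\mathcal I$ with $i\le J$. The terms with $k>J$ contribute a bounded amount, so the total is at least
$$\big(2^{-12}-32C\,4^{-M}\big)\sum_{i\in\mathcal I,\ i\le J}\nu_i-O(1).$$
Fix $M$ so that the coefficient is positive. Since $\rho_n-1=(S_n-2A_n)/A_n$ and $A_n\le n^2$, we get $\sum_{i\in\mathcal I}(\rho_{n_i}-1)_+=\infty$. Hence $\sum_{i\in\mathcal I}(\ln\rho_{n_i})_+=\infty$.

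Finally, $\sum_{j\in B_i}V_{j-1}\le S_{n_i}\le S_{n_i}^*$, so $S_{n_i}$ is comparable to $4^i$. Each dyadic interval thus contains a bounded number of the values $S_{n_i}$. Therefore $\mathcal O(\theta)=\infty$, and Theorem 3.2 gives instability. □

**Example 4.1.** Monotonicity of $\{\theta_n\}$ does not prevent this. In the proof above, take $c_j=(j-2^i)/4^{i+1}$ on $B_i$ for $i\in\mathcal I$. The block sums lie in $[\frac1{16},\frac18]$, and $c_{j+1}-c_j\le\theta_{j+1}^*-\theta_j^*$. We obtain an unstable nondecreasing sequence with $0\le\theta_n\le\theta_n^*$.

**Example 4.2.** Let $m_{k+1}/m_k\to\infty$. Take $\theta_n=\theta_n^*$, except that $\theta_{m_k}=0$. As above, $V_{m_k-1}\ge m_k/64$ for large $k$. In Lemma 4.2 with $n=2m_k$, the first sum is at least a fixed multiple of $n^2$, while the negative terms are $o(n^2)$. Hence $\limsup\rho_n>1$. Omitting the inertial term at these steps, without resetting the counter $n$, therefore makes the sequence unstable, however fast $m_k$ grows.

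## 5. Conclusions

We obtained a sufficient condition and a necessary condition on the inertial parameters of Algorithm 3.1. They give an exact criterion for sequences above Nesterov's, and for sequences with $(n+2)(1-\theta_n)$ eventually monotone. They also show that the safe tolerances around Nesterov's sequence are exactly the summable ones. Without any regularity, condition (1.4) can be relaxed to $\theta_n\le1-c/\sqrt n$ with $c>1$, and this order is optimal.

Three questions are left open. We have not characterized admissibility for every irregular sequence. The critical constant in Theorem 4.1 is located only within $[\sqrt{1-\ln2},1]$. The counterexamples use $\ell^2$, so the thresholds in a fixed finite dimension may differ.

## References

1. F. Alvarez, On the minimizing property of a second order dissipative system in Hilbert spaces, *SIAM J. Control Optim.*, **38** (2000), 1102–1119.
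2. V. Apidopoulos, J.-F. Aujol, C. Dossal, Convergence rate of inertial forward-backward algorithm beyond Nesterov's rule, *Math. Program.*, **180** (2020), 137–156.
3. H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, *SIAM J. Optim.*, **28** (2018), 849–874.
4. H. Attouch, Z. Chbani, H. Riahi, Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$, *ESAIM Control Optim. Calc. Var.*, **25** (2019), 2.
5. J.-B. Baillon, Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$, *J. Funct. Anal.*, **28** (1978), 369–376.
6. H. H. Bauschke, W. M. Moursi, Understanding FISTA's weak convergence: a step-by-step introduction to the 2025 milestone, arXiv:2601.15398.
7. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
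8. R. I. Boţ, J. Fadili, D.-K. Nguyen, The iterates of Nesterov's accelerated algorithm converge in the critical regimes, arXiv:2510.22715.
9. A. Chambolle, C. Dossal, On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm", *J. Optim. Theory Appl.*, **166** (2015), 968–982.
10. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.*, **57** (2004), 35–61.
11. U. Jang, E. K. Ryu, Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof, arXiv:2510.23513.
12. P. R. Johnstone, P. Moulin, Local and global convergence of a general inertial proximal splitting scheme for minimizing composite functions, *Comput. Optim. Appl.*, **67** (2017), 259–292.
13. S. Kesornprom, P. Cholamjiak, A modified inertial proximal gradient method for minimization problems and applications, *AIMS Math.*, **7** (2022), 8147–8161.
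14. Y. Nesterov, A method for solving the convex programming problem with convergence rate $O(1/k^2)$, *Soviet Math. Dokl.*, **27** (1983), 372–376.
15. M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.*, **7** (1999), 323–345.
16. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.*, **38** (2000), 431–446.
17. *FISTA converges only weakly*, preprint, arXiv:2612.10287.
18. *Nonconvergent Nesterov trajectories for smooth convex objectives*, preprint, arXiv:2612.36924.
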